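# On a Short Proof of the μP-SSM Scaling Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Vankadara, Xu, Haas and Cevher (2024) identified the initialization scales and learning rates under which a wide Mamba layer is stable and learns features in one step of SGD. We give a short proof of this rule and of its uniqueness. After normalization, the step has an exact formula in each state coordinate. One summable bound then gives the upper estimates, and a rescaling symmetry shows that the different parts of an update cannot cancel. The proof allows any fixed sequence length, channel-dependent step sizes, and any relative growth of the two widths. We also make explicit an independence hypothesis that the original argument uses and without which the rule fails.

## 1 Introduction

A Mamba layer (Gu and Dao, 2023) has two widths: the number of channels $N_u$ and the state dimension $N_x$. As they grow, the hyperparameters must be adjusted so that features and their updates neither vanish nor explode. For standard layers, the Maximal Update Parameterization (μP) of Yang and Hu (2021) does this.

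Vankadara et al. (2024), henceforth VXHC, found that Mamba with zero-order hold discretization needs a different rule, called μP-SSM. Their derivation expands states, outputs and the cross terms of an update into multiple sums. It applies laws of large numbers and central limit theorems to these sums, first in $N_u$ and then in $N_x$, and tracks the independence of the updated transition entries. Cancellation between terms is excluded by assumption. Yet the $m$-th state coordinate carries a weight of order $1/m$, so the sums over the state already converge. This suggests a question:

*Can the scaling rule be read off at finite width?*

**Our contributions:**

- We reduce one SGD step to an exact formula, from which the exponents of μP-SSM can be read directly.
- We prove the rule and its uniqueness with no limit computation and no independence between updated parameters.
- We prove that the contributions of the different parameters do not cancel.

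The statements in VXHC are informal, and a few are false when read literally. Section 6 lists the differences from our formulation, and Appendix B gives the counterexamples.

## 2 On the meaning of feature learning in a Mamba layer

### 2.1 The layer

Fix a sequence length $L$ and inputs $u_1,\dots,u_L\in\mathbb R^{N_u}$. Channel $i$ has step sizes $\tau_l^{(i)}>0$, starts from $x_0^{(i)}=0\in\mathbb R^{N_x}$, and computes

$$
x_l^{(i)}=e^{\tau_l^{(i)}A^{(i)}}x_{l-1}^{(i)}+u_l^{(i)}\big(e^{\tau_l^{(i)}A^{(i)}}-I\big)(A^{(i)})^{-1}W_Bu_l,
\qquad y_l^{(i)}=\langle W_Cu_l,x_l^{(i)}\rangle .
$$

Here $A^{(i)}=-\mathrm{Diag}(e^{\theta_m^{(i)}})_{m\le N_x}$, initialized at $\theta_m=\log(m+1)$. The matrices $W_B,W_C\in\mathbb R^{N_x\times N_u}$ have independent centered Gaussian entries with variances $\sigma_B^2,\sigma_C^2$.

One SGD step on a loss $\mathcal L$ updates $\theta,W_B,W_C$ at rates $\eta_a,\eta_B,\eta_C$. As in the proofs of VXHC, the biases of $W_B,W_C$ stay zero and the parameters producing $\tau$ are not trained. The input may change to $\tilde u$, with step sizes $\tilde\tau$. We write $\Delta$ for the total change of a quantity, and $\Delta_a,\Delta_B,\Delta_C$ for its change when only the indicated parameter moves.

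### 2.2 Feature learning

Let $N_u\to\infty$, with $N_x$ depending on $N_u$ in any way. We write $X\lesssim Y$ if $|X|/|Y|$ is bounded in probability, and $X\asymp Y$ if also $Y\lesssim X$. Such bounds are uniform in the channel $i$ and in $N_x$, so they also cover the limit $N_u\to\infty$ followed by $N_x\to\infty$.

**Definition 2.1 (Feature learning, after VXHC).** The layer *learns features* if each of the following holds for some token $l$:

$$\|x_l^{(i)}\|\asymp\sqrt{N_x},\qquad \|y_l\|\asymp\sqrt{N_u},\tag{INIT}$$

$$\|\Delta x_l^{(i)}\|\asymp\sqrt{N_x},\qquad \|\Delta y_l\|\asymp\sqrt{N_u}.\tag{$\Delta$}$$

Uniqueness refers to *effective* feature learning, where every parameter must move at the right scale:

$$
\|x_1^{(i)}\|\asymp\|\Delta_Bx_1^{(i)}\|\asymp\sqrt{N_x},\qquad y_1^{(i)}\asymp\Delta_Cy_1^{(i)}\asymp1,\qquad \Delta\theta_1^{(i)}\asymp1.\tag{EFF}
$$

### 2.3 The surrounding network

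VXHC assume that the rest of the network is in μP, and then treat inputs, input updates and gradients as correctly scaled i.i.d. vectors. We state precisely what we need. Let $\mathcal E$ be all the randomness other than $W_B,W_C$, independent of these matrices. Let $\mathcal F=\sigma(u,\tau,W_B,W_C)$ describe the forward pass, and put $g=N_u\,\partial\mathcal L/\partial y\in\mathbb R^{LN_u}$.

**Assumption 2.2.** The coordinates of $u,\tilde u,g$ have bounded moments of each order, and:

**(a)** The arrays $u,\tilde u,\tau,\tilde\tau$ are functions of $\mathcal E$. The largest and smallest step sizes are $\asymp1$. Each $\langle\tilde u_l,u_k\rangle/N_u$ converges in probability to a constant, and $u_1^{(i)}\asymp\tilde u_1^{(i)}\asymp\langle\tilde u_1,u_1\rangle/N_u\asymp1$.

**(b)** The gradient $g$ is a function of $\mathcal E$ and $y$. Moreover $\|\mathbb E[gg^\top\mid\mathcal F]\|_{\rm op}\lesssim1$, and $\langle g,w\rangle\asymp1$ for every $\mathcal F$-measurable unit vector $w$.

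Part (a) allows $\tilde u=u$. By Cauchy–Schwarz it gives $\|u_1\|\asymp\|\tilde u_1\|\asymp\sqrt{N_u}$.

Part (b) holds when $g$ is independent of $\mathcal F$ with i.i.d. centered atomless coordinates. Indeed, if all $|w_j|<\kappa$, the Berry–Esseen bound gives $\mathbb P(|\langle g,w\rangle|\le\varepsilon)=O(\varepsilon+\kappa)$. Otherwise, condition on all coordinates but one with $|w_j|\ge\kappa$. Then let $\varepsilon\to0$ and $\kappa\to0$ in turn.

Part (b) also allows $g$ to depend on the weights. A μP readout gives $g=\chi J^\top v$, where $\chi$ is the loss derivative, $J$ is the downstream Jacobian, and $v$ is standard Gaussian and independent of $(J,\mathcal F)$. It suffices that $\chi\asymp1$ be bounded and that $\|Jw\|$ lie between two positive constants for all unit $w$.

## 3 Deriving the scaling from an exact formula

### 3.1 The layer, one mode at a time

We call state coordinate $m$ a *mode*, and collect its $L$ values in a vector $X_m\in\mathbb R^L$. Entries of such vectors are written $v[l]$, and $\odot$ is the entrywise product. We drop the channel index when it is clear. Define

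$$
\rho=\sigma_B\sigma_CN_u,\qquad \alpha=\eta_a\sigma_B\sigma_C,\qquad \beta=\eta_B\sqrt{N_u}\,\frac{\sigma_C}{\sigma_B},\qquad \gamma=\eta_C\sqrt{N_u}\,\frac{\sigma_B}{\sigma_C},\tag{1}
$$

$$
b_m[l]=\frac{(W_Bu_l)_m}{\sigma_B\sqrt{N_u}},\qquad c_m[l]=\frac{(W_Cu_l)_m}{\sigma_C\sqrt{N_u}},\qquad K_{lk}=\frac{\langle u_l,u_k\rangle}{N_u},\qquad K'_{lk}=\frac{\langle\tilde u_l,u_k\rangle}{N_u}.
$$

Given $\mathcal E$, the vectors $b_m,c_m$ are independent with law exactly $\mathcal N(0,K)$.

Let $T_l=\tau_1+\dots+\tau_l$. Let $M_m$ be the lower triangular $L\times L$ matrix with entries $\lambda_{lk}(\theta_m)\,u_k^{(i)}$ for $k\le l$, where

$$
\lambda_{lk}(\theta)=\int_{T_l-T_k}^{T_l-T_{k-1}}\exp(-e^\theta v)\,dv.\tag{2}
$$

Unrolling the recurrence gives

$$
X_m=\sigma_B\sqrt{N_u}\,M_mb_m,\qquad y^{(i)}=\rho\sum_m c_m\odot M_mb_m.\tag{3}
$$

By the chain rule, parameter gradients are those of $\langle g,y\rangle/N_u$ with $g$ held fixed. By (3), this function equals

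$$
\frac{\rho}{\sqrt{N_u}}\sum_m c_m^\top S_mb_m,\qquad\text{where}\quad S_m=\frac1{\sqrt{N_u}}\sum_{j=1}^{N_u}\mathrm{Diag}(g^{(j)})M_m^{(j)}.
$$

Its gradient in row $m$ of $W_B$ is $\sigma_C\sum_k(S_m^\top c_m)[k]\,u_k$, and in row $m$ of $W_C$ it is $\sigma_B\sum_k(S_mb_m)[k]\,u_k$.

Let $b'_m,c'_m,M'_m$ be computed from the old parameters and the new input. Let tildes mark quantities after the full step, and let a dot denote $\partial/\partial\theta$. Pairing the updated rows with $\tilde u_l$, and differentiating in $\theta_m$, we obtain

$$
\tilde b_m=b'_m-\beta K'S_m^\top c_m,\qquad
\tilde c_m=c'_m-\gamma K'S_mb_m,\qquad
\delta_m:=\Delta\theta_m=-\alpha\langle g^{(i)},c_m\odot\dot M_mb_m\rangle.\tag{4}
$$

The matrix $\tilde M_m$ is $M'_m$ evaluated at $\theta_m+\delta_m$. Thus the learning rates enter only through $\alpha,\beta,\gamma$.

### 3.2 Forward signal propagation

The propositions below hold under Assumption 2.2 and are proved in Appendix A.

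**Proposition 3.1 (Scale at initialization).** *For every $l$,*

$$\|x_l^{(i)}\|\lesssim\sigma_B\sqrt{N_u},\qquad y_l^{(i)}\lesssim\rho,\qquad\|y_l\|\lesssim\rho\sqrt{N_u}.$$

*For $l=1$, all three hold with $\asymp$.*

Standard and spectral initializations have $\sigma_B\lesssim N_u^{-1/2}$. They therefore violate (INIT) when $N_x\to\infty$.

### 3.3 Backward signal propagation

**Proposition 3.2 (Effect of each parameter).** *For all hyperparameters and each fixed $m$,*

$$
\|\Delta_Bx_1^{(i)}\|\asymp\beta\sigma_B\sqrt{N_u}=\eta_B\sigma_CN_u,\qquad
\Delta_Cy_1^{(i)}\asymp\gamma\rho=\eta_C\sigma_B^2N_u^{3/2},\qquad \delta_m\asymp\alpha.
$$

Propositions 3.1 and 3.2 give the four orders in Propositions 3.2–3.5 of VXHC. Their computations concern a single token and, for the output update, a step size common to all channels. In that case the orders are visible at once. Put $\lambda_m=\lambda_{11}(\theta_m)\asymp1/m$ and $h=\langle g,u_1\rangle/\sqrt{N_u}\asymp1$. Then $S_m=h\lambda_m$, and (3) and (4) give

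$$
\|x_1^{(i)}\|^2=\sigma_B^2N_u(u_1^{(i)})^2\sum_m\lambda_m^2b_m^2,\qquad y_1^{(i)}=\rho\,u_1^{(i)}\sum_m\lambda_mb_mc_m,\tag{5}
$$

$$
\|\Delta_Bx_1^{(i)}\|^2=\sigma_B^2N_u(\beta Kh\,u_1^{(i)})^2\sum_m\lambda_m^4c_m^2,\qquad \Delta_Cy_1^{(i)}=-\gamma\rho Kh\,u_1^{(i)}\sum_m\lambda_m^2b_m^2 .
$$

Each sum of squares has bounded conditional mean and is at least its first term. The remaining sum is Gaussian given the $b_m$.

The next result lets all parameters and the input move together.

**Proposition 3.3 (Scale of the full update).** *Suppose $\alpha\asymp\beta\asymp\gamma\asymp1$. For every $l$,*

$$\|\Delta x_l^{(i)}\|\lesssim\sigma_B\sqrt{N_u},\qquad\Delta y_l^{(i)}\lesssim\rho,\qquad\|\Delta y_l\|\lesssim\rho\sqrt{N_u}.$$

*For $l=1$, all three hold with $\asymp$. Also $\|\Delta_ax_1^{(i)}\|\asymp\sigma_B\sqrt{N_u}$.*

*Proof sketch.* The change that training causes in mode $m$ is summable in $m$, which gives the upper bounds. For the lower bounds, multiply the first row of $W_B$ by $t$ and that of $W_C$ by $1/t$. The output is unchanged, and hence so is $g$. The updates become Laurent polynomials in $t$. The Gaussian initialization makes $t$ continuously distributed, so terms of different degrees do not cancel.

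## 4 μP-SSM is necessary and sufficient for effective feature learning

> **Theorem 4.1 (The μP-SSM rule of VXHC).** Under Assumption 2.2, (EFF) holds if and only if
>
> $$\sigma_B\asymp\sqrt{\frac{N_x}{N_u}},\qquad\sigma_C\asymp\frac1{\sqrt{N_xN_u}},\qquad\eta_a\asymp N_u,\qquad\eta_B\asymp\frac{N_x}{\sqrt{N_u}},\qquad\eta_C\asymp\frac1{N_x\sqrt{N_u}}.$$
>
> Under this scaling, the layer satisfies (INIT) and ($\Delta$), and their upper bounds hold at every token.

*Proof.* By Propositions 3.1 and 3.2, (EFF) says that $\sigma_B\sqrt{N_u}\asymp\sqrt{N_x}$ and $\rho\asymp\alpha\asymp\beta\asymp\gamma\asymp1$. Solving (1) gives the five conditions. The last claim follows from Propositions 3.1 and 3.3. ∎

## 5 Related work

**Scaling of recurrent layers.** The rule is due to VXHC, as is the observation that the decay of $A^{-1}$ drives it. Theirs is the only earlier proof we know. Seo et al. (2026) test the rule on hybrid models. Liu and Gu (2026) derive scalings for Gated Delta Networks and adopt the no-cancellation argument of VXHC.

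**Elementary derivations of μP.** Trading weight scales against learning rates is standard (Yang and Hu, 2021). Formula (4) uses the outer-product form of a gradient, as in Yang, Simon and Bernstein (2023). They assume that cancellation does not occur, and remark that a slightly random learning rate would prevent it. Lemma A.1 follows that idea but finds the randomness in the initialization.

**Symmetry and non-Gaussian limits.** The reciprocal rescaling of two weight vectors is a well-known symmetry (Neyshabur et al., 2015; Dinh et al., 2017). Gaussian scale mixtures like the output in (5) also arise in attention (Hron et al., 2020; Sakai et al., 2025). Zhu and Li (2027) find, for standard attention, an instability caused by trained inputs that is analogous to the one in Appendix B.1.

## 6 Discussion

The μP-SSM rule says that the state has the right initial norm and that the four numbers in (1) are of order one. Like the propositions of VXHC, our theorem concerns zero-order hold. We do not treat their Euler table entries or their S4 appendix.

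**On the differences from the original statements.**

1. **Input updates.** VXHC estimate $W_B\Delta u$ as they estimate $W_Bu$, which treats $\Delta u$ as independent of the weights. We assume this explicitly. The rule can fail when $\Delta u$ comes from backpropagation through the layer itself (Appendix B.1).
2. **Limit statements.** The output has the order they claim, but its limit is not Gaussian. Orders hold in probability, and almost sure versions require a coupling across widths. The update of $A$ is of order one entry by entry, but not in operator norm (Appendix B.2). We read their Propositions 3.4 and 3.5 without the squares, as their proofs do.
3. **Later tokens and steps.** Their definition concerns one step and some token. They remark that the conclusions extend further if nothing cancels. Appendix A.4 gives a precise version for later tokens. For later steps the remark fails (Appendix B.1).

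## References

L. Dinh, R. Pascanu, S. Bengio, and Y. Bengio. Sharp minima can generalize for deep nets. *ICML*, 2017.

A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

J. Hron, Y. Bahri, J. Sohl-Dickstein, and R. Novak. Infinite attention: NNGP and NTK for deep attention networks. *ICML*, 2020.

Y. Liu and Q. Gu. Unlocking feature learning in Gated Delta Networks at scale. arXiv:2606.04048, 2026.

B. Neyshabur, R. Salakhutdinov, and N. Srebro. Path-SGD: Path-normalized optimization in deep neural networks. *NeurIPS*, 2015.

M. Sakai, R. Karakida, and M. Imaizumi. Infinite-width limit of a single attention layer: Analysis via Tensor Programs. *NeurIPS*, 2025.

J. Seo et al. Learning rate transfer for hybrid Transformer-SSM architectures. arXiv:2610.01172, 2026.

L. C. Vankadara, J. Xu, M. Haas, and V. Cevher. On feature learning in structured state space models. *NeurIPS*, 2024.

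G. Yang and E. J. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

G. Yang, J. B. Simon, and J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.

T. Zhu and J. Li. μAP: Feature learning with standard attention in the infinite-width limit. arXiv:2612.50218, 2027.

## A Proofs

We prove Propositions 3.1–3.3 together. We repeatedly use Markov's inequality in the form $Z\lesssim\mathbb E[Z\mid\cdot\,]$ for $Z\ge0$.

### A.1 Upper bounds

From (2), $0<\lambda_{lk}\le\min(e^{-\theta},\tau_k)$ and $0<-\dot\lambda_{lk}\le e^{-\theta}$. Using the mean value theorem when $|\delta|\le1$, and the bound $\tau_k$ otherwise, we get

$$|\lambda_{lk}(\theta+\delta)-\lambda_{lk}(\theta)|\le e^{1-\theta}|\delta|+\tau_k\delta^2.\tag{6}$$

Entry $(l,k)$ of $S_m$ has the form $\langle g,w\rangle$, with $w$ $\mathcal F$-measurable and $\|w\|^2\le K_{kk}/m^2$. So Gaussian moments and Assumption 2.2(b) show that

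$$\sum_m m^{-2}\big(\|b_m\|+\|c_m\|+\|b'_m\|+\|c'_m\|\big)^{20}\qquad\text{and}\qquad\sum_m m^{0.8}\|S_m\|^2$$

have conditional means $\lesssim1$. Hence both sums are $\lesssim 1$.

Put $r=1+\|u^{(i)}\|+\|\tilde u^{(i)}\|+\|g^{(i)}\|$. Every power of $r$ is $\lesssim1$, and so is its average over channels. With one random constant for all modes and channels, we have

$$\|b_m\|,\|c_m\|,\|b'_m\|,\|c'_m\|\lesssim m^{0.1},\qquad\|S_m\|\lesssim m^{-0.4},\qquad\|M_m\|,\|M'_m\|,\|\dot M_m\|\lesssim r/m.\tag{7}$$

**Initialization.** By (7), $\|M_mb_m\|\lesssim rm^{-0.9}$, which is square summable. So $\|x_l^{(i)}\|\lesssim r\sigma_B\sqrt{N_u}$. Given $\mathcal E$ and $W_B$,

$$y_l^{(i)}\sim\mathcal N\big(0,\sigma_C^2\|u_l\|^2\|x_l^{(i)}\|^2\big).\tag{8}$$

This bounds $y_l^{(i)}$, and summing the variances bounds $\|y_l\|$. The same argument applies to the old parameters with the new input.

**One parameter.** By (3) and (4) with $\tilde u=u$,

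$$\Delta_BX_m=-\beta\sigma_B\sqrt{N_u}\,M_mKS_m^\top c_m,\qquad\Delta_Cy^{(i)}=-\gamma\rho\sum_m(KS_mb_m)\odot(M_mb_m).\tag{9}$$

Apart from the prefactors, these terms are $\lesssim rm^{-1.2}$, which is summable. Also $\delta_m\lesssim\alpha r^2m^{-0.8}$.

**All parameters.** Let $\alpha,\beta,\gamma\lesssim1$. By (4), (6) and (7),

$$\|\tilde b_m-b'_m\|,\ \|\tilde c_m-c'_m\|\lesssim m^{-0.3},\qquad\|\tilde M_m-M'_m\|\lesssim r^5m^{-1.6}.$$

Changing one factor at a time gives

$$\|\tilde M_m\tilde b_m-M'_mb'_m\|\lesssim r^5m^{-1.3},\qquad\|\tilde c_m\odot\tilde M_m\tilde b_m-c'_m\odot M'_mb'_m\|\lesssim r^5m^{-1.2}.$$

Both bounds are summable. On the new input, training therefore changes the state by $\lesssim r^5\sigma_B\sqrt{N_u}$ and the output by $\lesssim r^5\rho$. Adding the initialization bounds for the two inputs gives the upper bounds of Proposition 3.3. The bound for $\Delta_a$ is the case $\beta=\gamma=0$, $\tilde u=u$.

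### A.2 A symmetry that prevents cancellation

Project the first rows of $W_B/\sigma_B$ and $W_C/\sigma_C$ onto the span of all $u_l$ and $\tilde u_l$, and call the results $p$ and $q$. Given $\mathcal E$, they are independent standard Gaussian vectors of dimension at most $2L$. Put

$$s=t^2=\|p\|/\|q\|\asymp1,\qquad\kappa=\|p\|\|q\|\asymp1,$$

with $t>0$. Let $\mathcal G$ be generated by $\mathcal E$, the other rows of $W_B$ and $W_C$, the directions of $p$ and $q$, and $\kappa$.

The vectors $b_1/t$, $b'_1/t$, $tc_1$ and $tc'_1$ are $\mathcal G$-measurable. By (3), so is $y$. Hence $g$ and all $S_m$, $\delta_m$ and $\tilde M_m$ are $\mathcal G$-measurable.

**Lemma A.1.** *If $P$ is a polynomial of degree at most two with $\mathcal G$-measurable coefficients, then each coefficient is $\lesssim P(s)$.*

*Proof.* In polar coordinates, $\|p\|^2=\kappa s$ and $\|q\|^2=\kappa/s$. The density of $s$ given $\mathcal G$ is therefore proportional to $s^{-1}e^{-\kappa(s+1/s)/2}$. This density is uniformly bounded for $\kappa$ in a compact subset of $(0,\infty)$. Thus $|s-z|\gtrsim1$ for any $\mathcal G$-measurable complex $z$.

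Since $1+|z|\le1+s+|s-z|$, it follows that $|s-z|\gtrsim1+|z|$. Now factor $P(s)=a\prod_j(s-z_j)$. Every coefficient has modulus at most $|a|\prod_j(1+|z_j|)$. ∎

### A.3 Lower bounds

It suffices to treat one channel. Indeed, suppose $v^{(i)}\gtrsim1$ uniformly in $i$. Markov's inequality for a uniformly random channel then gives $\|v\|\gtrsim\sqrt{N_u}$.

We omit the mode index when $m=1$. The Gaussian variables $b[1],c[1],b'[1]$ are $\asymp1$. The first row of $M$ has a single nonzero entry, which is $\asymp1$.

For $\mathcal F$-measurable $\xi,\zeta\in\mathbb R^L$, we have $\xi^\top S\zeta=\langle g,w\rangle$ with $w^{(j)}=\xi\odot M^{(j)}\zeta/\sqrt{N_u}$. The first token alone gives $\|w\|\gtrsim\xi[1]\zeta[1]$. By Assumption 2.2(b),

$$\xi^\top S\zeta\gtrsim\xi[1]\,\zeta[1].$$

Take one of the two vectors to be the first row of $K$, or of the limit of $K'$. Since $S,b,c\lesssim1$, replacing $K'$ by its limit causes an error that vanishes in probability. We obtain

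$$(KS^\top c)[1],\quad(KSb)[1],\quad(K'S^\top c)[1],\quad(K'Sb)[1]\ \gtrsim\ 1.\tag{10}$$

**Proposition 3.1.** The first coordinate of $x_1^{(i)}$ is $\sigma_B\sqrt{N_u}(Mb)[1]\asymp\sigma_B\sqrt{N_u}$. Then (8) gives $y_1^{(i)}\gtrsim\rho$.

**Proposition 3.2.** The bound for $\Delta_B$ follows from the first mode in (9), together with (10).

By (9), $\Delta_Cy_1^{(i)}$ is an affine function of $s$ with $\mathcal G$-measurable coefficients, and its linear term is the first mode. Lemma A.1 gives $\Delta_Cy_1^{(i)}\gtrsim\gamma\rho\,(KSb)[1]\,(Mb)[1]\gtrsim\gamma\rho$.

For fixed $m$ we have $(c_m\odot\dot M_mb_m)[1]\asymp1$. So (4) and Assumption 2.2(b) give $\delta_m\gtrsim\alpha$.

**Proposition 3.3.** By (4), each of $\tilde b$ and $\tilde c$ is a combination of $t$ and $t^{-1}$ with $\mathcal G$-measurable coefficients. Hence $t\,\Delta X_1[l]$ and $s\,\Delta y_l^{(i)}$ are polynomials in $s$, of degrees at most one and two. Apply Lemma A.1 to the constant term of the first and the $s^2$ term of the second. Since $t\asymp\beta\asymp\gamma\asymp1$,

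$$\|\Delta x_l^{(i)}\|\gtrsim\sigma_B\sqrt{N_u}\,(\tilde MK'S^\top c)[l],\qquad\Delta y_l^{(i)}\gtrsim\rho\,(K'Sb)[l]\,(\tilde Mb')[l].\tag{11}$$

Because $\delta_1\lesssim1$, the single nonzero entry in the first row of $\tilde M$ is $\asymp1$. So (10) and (11) give the lower bounds at $l=1$.

Finally, $\delta_1\asymp1$ and the mean value theorem give $\lambda_{11}(\theta_1+\delta_1)-\lambda_{11}(\theta_1)\asymp1$. The first coordinate of $\Delta_ax_1^{(i)}$ is therefore $\asymp\sigma_B\sqrt{N_u}$. This completes the three proofs. ∎

### A.4 Two complements

Neither remark is needed for Theorem 4.1.

**Effect of $A$ on the output.** VXHC also state that $\Delta_ay_1^{(i)}\asymp1$ under their rule, for a single token. When $L=1$, (4) and $\dot\lambda<0$ show that every mode's contribution has the sign of $-g^{(i)}$. The first mode gives the lower bound, and Appendix A.1 gives the upper bound.

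**Lower bounds at later tokens.** Suppose the limit of $K'$ is invertible. Then the conditional covariances of $b,c,b'$ have least eigenvalue $\gtrsim1$. So $(Mb)[l]\asymp1$, and Proposition 3.1 is two-sided at every $l$.

For the updates, consider the vector formed by $g^{(i)}$ and the lower triangle of $S$. Suppose that, in every subsequential limit in law, it has a density given the other variables entering (11). This holds, for example, for an independent standard Gaussian $g$ and a common step size. The three bracketed factors in (11) are analytic in this vector, and almost surely nonzero at $g^{(i)}=0$, $S=I$. Their zero sets are therefore null, so each factor is $\gtrsim1$. Proposition 3.3 is then two-sided at every $l$.

## B Counterexamples to the literal statements

Take $L=1$, a constant common step size, and equality in the five conditions of Theorem 4.1. Use the μP readout $\mathcal L=\langle g,y\rangle/N_u$, with $g$ standard Gaussian and independent of the layer and its input. Keep the notation $\lambda_m,h$ from Section 3.3, and put $Y=\sum_m\lambda_mb_mc_m$.

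### B.1 Trained inputs and later steps

**Trained inputs.** Let $u$ be a standard Gaussian embedding trained at its μP rate $N_u$, so that everything outside the layer is in μP. Let $P_m,Q_m$ be the rows of $W_B/\sigma_B$ and $W_C/\sigma_C$. Since $\mathcal L=hY/\sqrt{N_u}$,

$$\Delta u=-Yg-h\sum_m\lambda_m(c_mP_m+b_mQ_m).$$

The vectors $g$, $Q_1$ and the sum over $m\ge2$ have norm $\lesssim\sqrt{N_u}$ and are independent of $P_1$. Hence $\|\Delta u\|\lesssim\sqrt{N_u}$, but

$$b'_1=b_1+\langle P_1,\Delta u\rangle/\sqrt{N_u}=-h\lambda_1c_1\sqrt{N_u}+O_{\mathbb P}(1).$$

By (4), $\tilde b_1-b'_1\lesssim1$ and $\delta_1\lesssim1$. Also $\tilde u^{(i)}\asymp1$, because $\Delta u^{(i)}$ depends on the Gaussian $u^{(i)}$ only through vanishing terms. Therefore $\|\Delta x_1^{(i)}\|\gtrsim\sqrt{N_xN_u}$, which violates ($\Delta$).

**A second step.** Now freeze $g$, and let $u$ be a frozen vector of random signs. The variables $z_j=g^{(j)}u^{(j)}$ are i.i.d. standard Gaussian and independent of $(b_1,c_1)$. After one step, the first-mode weight in channel $j$ is $\varphi(z_j)$, where

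$$\varphi(z)=\lambda_{11}\big(\theta_1-\dot\lambda_{11}(\theta_1)\,b_1c_1z\big).$$

This function is bounded and strictly monotone, so $\mathbb E_z[z\varphi(z)]\ne0$. The new value of $S_1$ is therefore $N_u^{-1/2}\sum_jz_j\varphi(z_j)\asymp\sqrt{N_u}$. Since $\tilde c_1=c_1-h\lambda_1b_1\asymp1$, the second step moves $b_1$ by order $\sqrt{N_u}$.

### B.2 Limit statements

Here $u$ is a fixed vector of signs, so the $b_m,c_m$ are independent standard Gaussians.

**The output is not asymptotically Gaussian.** We have $y^{(i)}=\pm Y$. As $N_x\to\infty$, $Y$ converges in $L^4$ to a variable with fourth cumulant $6\sum_m\lambda_m^4>0$.

**Almost sure orders depend on the coupling.** If the same $b_m$ are used at all widths, then $\sum_m\lambda_m^2b_m^2$ converges almost surely to a finite positive random limit. If they are redrawn independently, its first term is almost surely unbounded along the sequence of widths.

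**The operator norm of $\Delta A$ diverges.** We have $(m+1)\dot\lambda_{11}(\theta_m)\to-1$ and $\sup_m|\delta_m|\lesssim1$. So the entries $(m+1)|e^{\delta_m}-1|$ are comparable to $|g^{(i)}b_mc_m|$, uniformly in $m$. Each is of order one, but their maximum diverges in probability as $N_x\to\infty$.
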